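# On finite dependence of repulsive pairwise interaction point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite range of the Papangelou conditional intensity makes distant parts of a Gibbs point process conditionally independent. We ask whether they can be independent, for a non-zero repulsive pair potential of finite range in $\mathbb R^d$. We show that they cannot, at any activity, if the potential is finite almost everywhere, or if the interaction function is semialgebraic and has a hard core. These cases include the Strauss process and hard spheres. In the first case we also characterize the local statistics that are uncorrelated with the distant pattern. For a general potential of the model, and outside a set of activities of Hausdorff dimension zero, the strong mixing coefficient is at least $\exp(-Cr^d)$ along a sequence of distances $r\to\infty$. If moreover the activity is below an explicit threshold, the correlation length is strictly positive.

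**keywords:** finite dependence, hard sphere model, mixing coefficient, pairwise interaction point process, Papangelou conditional intensity, semialgebraic sets

## 1 Introduction

Limit theorems in spatial statistics rest on some control of the dependence between distant parts of a pattern. The simplest control is *finite dependence*: for some $m$, the restrictions of the process to any two sets at distance greater than $m$ are independent. Matérn's hard core processes of types I and II have this property. Gibbs models are specified by another kind of locality, the finite range of the conditional intensity.

The two notions meet in the paper [21], which estimates the pairwise interaction function from the isolated pairs of the pattern. The numerator of the estimator is split there into contributions $Z_i$ of lattice cells. In the proofs of Lemmas 2 and 3 of [21], each $Z_i$ is taken to be independent of distant ones, because it depends on a bounded part of the process. That inference is valid for finitely dependent processes. This leads to our question: *can a repulsive pairwise interaction process of finite range be finitely dependent without being a Poisson process?*

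The Markov property does not settle the matter, since there are non-trivial one-dependent Markov chains (Aaronson, Gilat and Keane [1]). On the other hand, Schramm showed that no stationary finitely dependent proper colouring of $\mathbb Z$ is a function of a finite Markov chain (see Holroyd and Liggett [9]). Chandgotia and Thorat [4] ask whether such a colouring of $\mathbb Z^d$, $d\ge2$, can be a Markov random field. Our result for hard cores answers a continuum counterpart of that question, though not the question itself.

For Gibbs point processes, much work has gone into upper bounds on dependence (Beneš et al. [2], Michelen and Perkins [11, 12], Göbel et al. [7]), and Morsli [13] studies estimation of the interaction function under mixing conditions. We know of no earlier general lower bound, even at the level of excluding exact independence. The difficulty is that the contributions to a repulsive correlation have both signs and might cancel.

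We exclude finite dependence at every activity for soft potentials, and for semialgebraic interaction functions with a hard core. No uniqueness or stationarity is assumed. For soft potentials, independence propagates inwards, one interaction range at a time. A hard core blocks this argument. In that case we show that independence would make the partition function of a large torus exactly exponential in the volume, which is impossible for the volume of a semialgebraic set. We then prove quantitative lower bounds for all potentials of the model, outside a small set of activities.

Section 2 fixes the notation and Section 3 describes the model. The results are stated in Section 4 and proved in Section 5.

## 2 Notation and basic tools

Let $B(u,r)$ be the closed ball of centre $u$ and radius $r$, and let $B_r=B(o,r)$, where $o$ is the origin. For a locally finite configuration $x$, write $x_\Lambda=x\cap\Lambda$ and let $n(x)$ be its number of points. For a point process $X$, let $\mathcal F_\Lambda=\sigma(X_\Lambda)$. The volume of $\Lambda$ is $|\Lambda|$, and
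$$\Lambda\ominus T=\{u:u+T\subset\Lambda\}.$$
On the finite subsets of a bounded Borel set $\Lambda$ we use the measure $\ell_\Lambda$ given by
$$\int\phi\,d\ell_\Lambda=\sum_{k\ge0}\frac1{k!}\int_{\Lambda^k}\phi(\{x_1,\dots,x_k\})\,dx_1\cdots dx_k .$$

The process $X$ has Papangelou conditional intensity $\lambda$ if the Georgii–Nguyen–Zessin (GNZ) formula
$$\mathrm E\sum_{u\in X}\psi(u,X\setminus u)=\mathrm E\int\psi(u,X)\lambda(u,X)\,du \tag{2.1}$$
holds for all measurable $\psi\ge0$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A map is semialgebraic if its graph is. A subset of $\mathbb C$ is *polar* if it has zero logarithmic capacity. Polar sets have Hausdorff dimension zero. The letter $C$ denotes positive constants that may change from line to line.

## 3 Model

Let $g:\mathbb R^d\to[0,\infty]$ be an even measurable potential that vanishes outside $B_R$. Put $G=e^{-g}$ and $f=1-G$. Throughout, we exclude the Poisson case by assuming
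$$C_G:=\int f(u)\,du>0 .$$
A *Gibbs process with activity* $\beta>0$ is any point process satisfying (2.1) with
$$\lambda(u,x)=\beta\,\Pi(u,x),\qquad \Pi(u,x)=\prod_{v\in x\setminus u}G(v-u).$$

Write $\Pi(y,x)=\prod_{u\in y}\Pi(u,x)$ and $W(x)=\prod_{\{u,v\}\subset x}G(v-u)$. By Nguyen and Zessin [14], for bounded $\Lambda$ the conditional law of $X_\Lambda$ given $X_{\Lambda^c}=y$ is
$$\gamma_\Lambda(dx\mid y)=Z_\Lambda(\beta\mid y)^{-1}\beta^{n(x)}W(x)\Pi(y,x)\,\ell_\Lambda(dx). \tag{3.1}$$
We abbreviate $Z_\Lambda(z)=Z_\Lambda(z\mid\emptyset)$, which is an entire function of $z$. Since $1\le Z_\Lambda(\beta\mid y)\le e^{\beta|\Lambda|}$,
$$\mathrm P(X_\Lambda=\emptyset)\ge e^{-\beta|\Lambda|}. \tag{3.2}$$
With positive probability there is thus no point within distance $R$ of $\Lambda$. Averaging (3.1) then shows that
$$\text{the law of }X_\Lambda\text{ and the measure }W\ell_\Lambda\text{ have the same null sets.} \tag{3.3}$$

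We measure dependence by the non-increasing function
$$\alpha(r)=\sup\{|\mathrm P(A\cap A')-\mathrm P(A)\mathrm P(A')|:\ A\in\mathcal F_{B_{2R}},\ A'\in\mathcal F_{B_r^c}\}.$$
If $X$ is finitely dependent, then $\alpha(r)=0$ for large $r$. As in [21], we put
$$h(u,x)=\mathbf 1(x\cap B(u,R)=\emptyset),\qquad F(o,t)=\mathrm E[h(o,X)h(t,X)].$$

We consider two classes of interactions.

**Condition $\mathcal S$:** $G>0$ almost everywhere.

**Condition $\mathcal H$:** $G$ is semialgebraic and vanishes on a neighbourhood of $o$.

Condition $\mathcal S$ requires neither regularity nor isotropy. It covers the Strauss and Diggle–Gates–Stibbard models. Condition $\mathcal H$ covers hard spheres, the Strauss hard core model, and every hard core model in which $G$ is a piecewise polynomial function of the distance with finitely many pieces.

## 4 Main results

**Theorem 4.1.** *Assume Condition $\mathcal S$ or Condition $\mathcal H$. For every $\beta>0$ and every Gibbs process $X$ with activity $\beta$,*
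$$\alpha(r)>0\quad\text{for all }r>0 .$$
*In particular, $X$ is not finitely dependent.*

Hence none of these processes can be obtained from an independently marked Poisson process by a rule that inspects a bounded neighbourhood of each location.

Under Condition $\mathcal S$ we can identify the statistics that do decouple from the distant pattern. Let $T$ be the convex hull of the essential support of $g$. It is a symmetric compact convex neighbourhood of $o$.

**Theorem 4.2.** *Assume Condition $\mathcal S$, and let $X$ be a Gibbs process with any activity. Let $\Lambda$ be compact and convex, and let $\phi$ be integrable and $\mathcal F_\Lambda$-measurable. Then*
$$\mathrm E[\phi\mid\mathcal F_{B_r^c}]=0\ \text{ for some }r\qquad\Longleftrightarrow\qquad \mathrm E[\phi\mid\mathcal F_{(\Lambda\ominus T)^c}]=0 .$$

The property on the right is the conditional centring used by Jensen and Künsch [10]. By (2.1), it holds for the innovation $n(X_{\Lambda'})-\int_{\Lambda'}\lambda(u,X)\,du$, where $\Lambda'=\Lambda\ominus T$. The theorem says that conditional centring is the only source of exact decoupling.

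The next result concerns sums over isolated pairs,
$$Y_w(x)=\sum_{u,v\in x}^{\ne}w(u,v)\,h(u,x\setminus\{u,v\})\,h(v,x\setminus\{u,v\}).$$

**Corollary 4.3.** *Assume Condition $\mathcal S$ and $T=B_R$. Let $w\ge0$ be bounded and measurable, with bounded support and $\iint w>0$. For every Gibbs process and every $r$, the variable $\mathrm E[Y_w(X)\mid\mathcal F_{B_r^c}]$ is not almost surely constant.*

The variables $Z_i$ of [21] are of this form. Under these assumptions they are therefore correlated with the pattern arbitrarily far away. The corollary does not decide whether the field $(Z_i)$, taken alone, is finitely dependent, and it does not contradict the rates stated in [21].

Our quantitative result needs neither Condition $\mathcal S$ nor Condition $\mathcal H$.

**Theorem 4.4.** *For every $G$ as in Section 3 there is a polar set $\mathcal E\subset(0,\infty)$ with the following properties.*

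*(a) If $\beta\notin\mathcal E$, every Gibbs process with activity $\beta$ satisfies*
$$\limsup_{r\to\infty}r^{-d}\log\alpha(r)>-\infty .$$

*(b) If $\beta\notin\mathcal E$ and $\beta<e/C_G$, then*
$$\limsup_{\|t\|\to\infty}\|t\|^{-1}\log|F(o,t)-F(o,o)^2|>-\infty .$$

*Moreover, there are at most countably many $\beta$ for which some Gibbs process has $\alpha(r)=0$ for some $r$.*

In the range of (b), the Gibbs process is unique, hence stationary, and the upper limit is negative [11, 12]. So, outside $\mathcal E$, the exponential order of the known upper bound is exact. We do not know whether $\mathcal E$ can be taken empty, or whether the power $d$ in (a) can be lowered for $d\ge2$.

Finally, Theorem 4.1 does not extend to all bounded conditional intensities of finite range.

**Proposition 1.** *Let $\chi:B_a\to[1/2,2]$ be even and measurable, with mean value $1$, and not almost everywhere constant. For every $\beta>0$ there is a stationary, finitely dependent, non-Poisson point process whose conditional intensity has finite range, is bounded away from $0$ and $\infty$, and satisfies*
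$$\lambda(u,\emptyset)=\beta,\qquad \lambda(v,\{u\})=\beta\chi(v-u)\quad\text{for }0<\|v-u\|\le a .$$

## 5 Proofs

### 5.1 Proof of Theorem 4.2

Changing $G$ on a null set does not affect (2.1). We may therefore assume that $G>0$ everywhere and that $G=1$ outside $T$.

**Lemma 1.** *Let $\Lambda$ and $\phi$ be as in Theorem 4.2, and put $\Lambda'=\Lambda\ominus T$. If $\mathrm E[\phi\mid\mathcal F_{\Lambda^c}]=0$, then $\mathrm E[\phi\mid\mathcal F_{\Lambda'^c}]=0$.*

*Proof.* Let $S=(\Lambda+B_R)\setminus\Lambda$ and
$$\nu(dx)=\phi(x)\beta^{n(x)}W(x)\,\ell_\Lambda(dx).$$
This signed measure is finite, because $\phi$ is integrable on the event $\{X_S=\emptyset\}$, which has positive probability. Since $W>0$, the hypothesis together with (3.1) and (3.3) gives
$$\int\Pi(y,x)\,\nu(dx)=0\quad\text{for }\ell_S\text{-almost every }y. \tag{5.1}$$

For each box $A$ with rational vertices, put $\xi_A(x)=\int_{A\cap S}\Pi(u,x)\,du$. The Borel map $\xi=(\xi_A)_A$ takes its values in a countable product of compact intervals. Integrating (5.1) gives $\int\xi_{A_1}\cdots\xi_{A_k}\,d\nu=0$ for all $k\ge0$ and all boxes. By the Stone–Weierstrass theorem, $\nu$ vanishes on $\sigma(\xi)$.

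We claim that $\xi(x)$ determines $x\setminus\Lambda'$. This is an elementary case of the Titchmarsh–Lions theorem on supports. Suppose that $\xi(x)=\xi(x')$ with $x\ne x'$, and let $v_1,\dots,v_k$ be the points of the symmetric difference. Then $\Pi(\cdot,x)=\Pi(\cdot,x')$ almost everywhere outside $\Lambda$. Taking logarithms,
$$\sum_i\pm\, g(u-v_i)=0\quad\text{for almost every }u\notin\Lambda. \tag{5.2}$$

Let $s_T$ and $s_\Lambda$ be the support functions of $T$ and $\Lambda$. Take a unit vector $e$ for which $e\cdot v_i$ has a unique maximizer, say $v_1$. For small $\varepsilon>0$, consider the half-space
$$\{u:\ e\cdot u>e\cdot v_1+s_T(e)-\varepsilon\}.$$
On it, all terms of (5.2) with $i\ne1$ vanish, while the first term is non-zero on a set of positive measure. So the half-space meets $\Lambda$. Letting $\varepsilon\to0$ gives
$$\max_i e\cdot v_i+s_T(e)\le s_\Lambda(e).$$
This holds for a dense set of directions, hence for all of them. Thus $v_i+T\subset\Lambda$ for every $i$, which proves the claim.

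Let $E$ be a Borel set of configurations determined by $x\setminus\Lambda'$. By the claim, $\xi(E)$ and $\xi(E^c)$ are disjoint analytic sets. Lusin's separation theorem gives $E\in\sigma(\xi)$, so $\nu(E)=0$.

Finally, let $\psi$ be bounded and $\mathcal F_{\Lambda'^c}$-measurable. Points of $\Lambda'$ do not interact with points outside $\Lambda$. For fixed $y\subset\Lambda^c$, the function $x\mapsto\psi(x\cup y)\Pi(y,x)$ therefore depends only on $x\setminus\Lambda'$, and its $\nu$-integral is zero. By (3.1), $\mathrm E[\phi\psi]=0$. ∎

Suppose now that $\mathrm E[\phi\mid\mathcal F_{B_r^c}]=0$, and put $\Lambda_j=\Lambda+jT$. For large $j$ we have $\Lambda_j\supset B_r$, so $\mathrm E[\phi\mid\mathcal F_{\Lambda_j^c}]=0$. By convexity, $\Lambda_j\ominus T=\Lambda_{j-1}$. Applying Lemma 1 successively to $\Lambda_j,\dots,\Lambda_0$ gives the direct implication. The converse follows from the tower property. ∎

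### 5.2 Proof of Corollary 4.3

Section 5.1 remains valid for a measurable activity function $b:\mathbb R^d\to(0,\beta]$, with $\prod_{v\in x}b(v)$ in place of $\beta^{n(x)}$. The statistic $Y_w$ is bounded, since each contributing point has at most one other point within distance $R$. We prove the following statement by induction on $j$.

> If $w$ vanishes outside $B_{jR/2}\times B_{jR/2}$, and $\mathrm E[Y_w\mid\mathcal F_{B_r^c}]$ equals a constant $c$ for some $r$ and some Gibbs process with some activity function $b$, then $c=0$.

For $j=0$ we have $Y_w=0$. Let $j\ge1$, $a=jR/2$ and $S=B_{a+R}\setminus B_a$. Theorem 4.2 with $\Lambda=B_{a+R}$ gives
$$\int Y_w(x\cup y)\,\gamma^{b}_{B_a}(dx\mid y)=c\quad\text{for }\ell_S\text{-almost every }y. \tag{5.3}$$

Consider the finite sets $y_0\subset S$ whose open $R$-balls cover $\{a-R/2\le\|u\|\le a\}$. They form a set of positive $\ell_S$-measure. By Fubini's theorem, one of them is such that (5.3) holds at $y_0\cup y$ for almost every $y$. Put
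$$w'(u,v)=w(u,v)h(u,y_0)h(v,y_0),\qquad b'(u)=b(u)\Pi(u,y_0).$$
Then
$$Y_w(x\cup y\cup y_0)=Y_{w'}(x\cup y),\qquad \gamma^b_{B_a}(\cdot\mid y_0\cup y)=\gamma^{b'}_{B_a}(\cdot\mid y).$$
Reweighting the law of the process by $\Pi(y_0,X)$ gives a Gibbs process with activity $b'$, for which $\mathrm E[Y_{w'}\mid\mathcal F_{B_a^c}]=c$. Since $w'$ vanishes outside $B_{a-R/2}\times B_{a-R/2}$, the induction hypothesis gives $c=0$.

For the original process, however, two applications of (2.1) and the bound (3.2) give
$$\mathrm EY_w=\beta^2\iint w(u,v)\,G(v-u)\,\mathrm E[h(u,X)h(v,X)]\,du\,dv>0 .$$
So the conditional expectation cannot be constant. ∎

### 5.3 Proof of Theorem 4.1

Assume Condition $\mathcal S$ and suppose that $\alpha(r)=0$. Apply Theorem 4.2 with $\Lambda=T$ and $\phi=\mathbf 1(X_T=\emptyset)-\mathrm P(X_T=\emptyset)$. Since $T\ominus T=\{o\}$ and $o\notin X$ almost surely, we obtain $\phi=0$ almost surely. This contradicts (3.3).

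From now on assume Condition $\mathcal H$. For $L>2R$, regard $G$ as a function on the torus $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$, and put
$$Z^{\rm per}(L)=\sum_{k\ge0}\frac{\beta^k}{k!}\int_{\mathbb T_L^k}\prod_{i<j}G(x_i-x_j)\,dx_1\cdots dx_k .$$
Let $\mathrm E_L$ denote expectation for the corresponding Gibbs process on $\mathbb T_L$.

**Lemma 2.** *If $\alpha(r)=0$ for some $r\ge2R$, there are $p>0$ and $c\in\mathbb R$ such that*
$$Z^{\rm per}(L)=\exp(pL^d+c)\quad\text{for all }L\ge L_0:=2r+4R .$$

*Proof.* Let $\phi$ be bounded and $\mathcal F_{B_{2R}}$-measurable, and let $S=B_{r+R}\setminus B_r$. By independence and (3.3),
$$\int\phi(x)\,\gamma_{B_r}(dx\mid y)=\mathrm E\phi\quad\text{for }W\ell_S\text{-almost every }y .$$
For $L\ge L_0$, the process on the torus has the same conditional laws $\gamma_{B_r}$, and the law of its restriction to $S$ is absolutely continuous with respect to $W\ell_S$. Hence $\mathrm E_L\phi=\mathrm E\phi$. In particular, the quantities
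$$\rho=\mathrm E_L\lambda(o,X),\qquad \eta(t)=\mathrm E_L[\lambda(o,X)\lambda(t,X)]\quad(t\in B_R)$$
do not depend on $L$.

We now use the dilation argument behind the virial theorem. For $1\le s\le2$, put $D_s(t)=G(st)-G(t)$, which vanishes outside $B_R$. A change of variables gives
$$Z^{\rm per}(sL)=\sum_{k\ge0}\frac{(\beta s^d)^k}{k!}\int_{\mathbb T_L^k}\prod_{i<j}(G+D_s)(x_i-x_j)\,dx_1\cdots dx_k . \tag{5.4}$$

The restrictions of $G$ to the rays from $o$ form a semialgebraic family. They therefore have a uniformly bounded number of intervals of monotonicity, and hence uniformly bounded variation. In polar coordinates this gives $\|D_s\|_1\le C\log s$.

Keep $L$ in a compact subinterval of $[L_0,\infty)$. Because of the hard core, (5.4) may be truncated at a fixed index, which we take at least two above the largest possible number of points. Expand the products and group the terms by the number of factors $D_s$.

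* The terms with no such factor sum to $Z^{\rm per}(L)\,\mathrm E_Ls^{d\,n(X)}$, and $\mathrm E_Ln(X)=\rho L^d$.
* The terms with one such factor sum to $\frac12Z^{\rm per}(L)L^d\int D_s\eta+O((s-1)^2)$.
* Each remaining term is $O(\|D_s\|_1^2)$. Indeed, two distinct edges form a forest, so their difference vectors can be taken as independent variables of integration.

Therefore, locally uniformly in $L$,
$$\log Z^{\rm per}(sL)-\log Z^{\rm per}(L)=L^d\zeta(s)+O((s-1)^2), \tag{5.5}$$
where
$$\zeta(s)=d\rho(s-1)+\tfrac12\int D_s\eta=O(s-1)$$
does not depend on $L$.

By (5.5), $\log Z^{\rm per}$ is locally Lipschitz. At any one point of differentiability, (5.5) shows that $\zeta(s)/(s-1)$ has a limit as $s\downarrow1$. Call this limit $pd$. Then $(\log Z^{\rm per})'(L)=pdL^{d-1}$ almost everywhere, which gives the formula. Finally $p>0$, because $Z^{\rm per}(L)\ge1+\beta L^d$. ∎

The next lemma is a form of the regularity theorem for periods (Nilsson [15], Deligne [6]). We prove the version that we need, following the usual geometric argument. It uses the following known facts.

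* **(F1)** A finite collection of semialgebraic subsets of $I\times\mathbb R^n$ is simultaneously semialgebraically trivial over some open subinterval of the interval $I$ (Hardt's theorem, [3, Section 9.3]).
* **(F2)** Consider a proper smooth semialgebraic map to $\mathbb R^k$ that is a submersion on every stratum of a semialgebraic Whitney stratification. It has a semialgebraic trivialization preserving the strata (Coste and Shiota [5]).
* **(F3)** Smooth forms are integrable over compact semialgebraic chains, and Stokes' formula holds (Ohmoto and Shiota [16]). By passing to graphs, this applies to pull-backs under continuous semialgebraic maps.
* **(F4)** In a semialgebraic family of sets of dimension at most $n$, a member contained in a ball of radius $\varrho$ has $n$-dimensional measure at most $C\varrho^n$ [20, Chapter 5]. A continuous semialgebraic function on a closed semialgebraic set has at most polynomial growth [3, Section 2.6].

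**Lemma 3.** *Let $I$ be an open interval and let $M\subset I\times\mathbb R^n$ be bounded and semialgebraic, with fibres $M_L$. If $p>0$, the function $v(L)=|M_L|$ is not identically equal to $\exp(pL^d+c)$ on $I$.*

*Proof.* Suppose that it is. Choose a non-zero real polynomial $q(L,x)$ that vanishes on the boundary of $M$, and put
$$V_L=\{x\in\mathbb C^n:q(L,x)=0\},\qquad L\in\mathbb C .$$

*Step 1: two trivializations.* Take a complex algebraic Whitney stratification of $\mathbb C\times\mathbb P^n(\mathbb C)$ compatible with the closure of $\{q=0\}$ and with the hyperplane at infinity. The projection to $\mathbb C$ is proper, and has finitely many critical values on the strata. Let $\Sigma$ consist of these values and of the finitely many $L$ for which $q(L,\cdot)\equiv0$.

Shrink $I$ according to (F1), and fix $L_1\in I\setminus\Sigma$. We obtain homeomorphisms $\theta_L$ of $\mathbb R^n$, $L\in I$, such that
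$$\theta_{L_1}=\mathrm{id},\qquad\theta_L(M_{L_1})=M_L,\qquad\theta_L(V_{L_1}\cap\mathbb R^n)=V_L\cap\mathbb R^n .$$

Choose $\vartheta\in(0,\pi/(2d))$ such that the ray $L_1+e^{i\vartheta}[0,\infty)$ avoids $\Sigma$. Let $U$ be an open half-strip that contains this ray and avoids $\Sigma$. It is semialgebraically diffeomorphic to $\mathbb R^2$. By (F2), there are homeomorphisms $\Phi_L$ of $\mathbb C^n$, $L\in U$, such that
$$\Phi_{L_1}=\mathrm{id},\qquad\Phi_L(V_{L_1})=V_L .$$
Both families, and their inverses, are jointly continuous and semialgebraic in $(L,x)$.

*Step 2: an extension of $v$.* Let $\sigma$ be the closure of the interior of $M_{L_1}$, with the orientation of $\mathbb R^n$. Its boundary lies in $V_{L_1}$. With $\omega=dx_1\wedge\dots\wedge dx_n$, put
$$\tilde v(L)=\int_\sigma\Phi_L^*\omega,\qquad L\in U .$$
Since $\Phi_L$ is injective, (F4) gives $|\tilde v(L)|\le C\max_\sigma\|\Phi_L\|^n$. So $\tilde v$ is locally bounded, and has polynomial growth on a closed half-strip $U'\subset U$ around the ray.

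A holomorphic $k$-form vanishes on every complex manifold of dimension less than $k$. By stratification, its integral over a semialgebraic chain in a complex variety of dimension less than $k$ is zero. We use this fact twice.

For $L\in I\cap U$, consider the maps $\Phi_L\circ\Phi_\tau^{-1}\circ\theta_\tau$, with $\tau$ running from $L_1$ to $L$. They form a homotopy from $\Phi_L|_\sigma$ to $\theta_L|_\sigma$ that keeps $\partial\sigma$ in $V_L$. The variety $V_L$ has complex dimension less than $n$, and $\theta_L$ preserves orientation. Stokes' formula therefore gives
$$\tilde v(L)=\int_\sigma\theta_L^*\omega=v(L).$$

*Step 3: holomorphy.* Let $\Delta\subset U$ be a closed triangle. Pull back the closed form $dL\wedge\omega$ by $(L,x)\mapsto(L,\Phi_L(x))$, and apply Stokes' formula on $\Delta\times\sigma$. The part $\Delta\times\partial\sigma$ of the boundary is mapped into $\{q=0\}$, which has complex dimension $n$, so it contributes zero. The other part gives
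$$\oint_{\partial\Delta}\tilde v(L)\,dL=0 .$$

It follows that $J(L)=\int_{[L_1,L]}\tilde v$ is locally Lipschitz on $U$. Its partial derivatives in the real and imaginary directions are $\tilde v$ and $i\tilde v$ almost everywhere. By Weyl's lemma $J$ is holomorphic, and $J'=\tilde v$ almost everywhere.

By Step 2, $J'(L)=\exp(pL^d+c)$ on $I\cap U$, hence on all of $U$. This function must then have polynomial growth on $U'$. That is false, because $p\cos(d\vartheta)>0$. ∎

We can now conclude. For $L\in(L_0,L_0+1)$, only a bounded number of terms of $Z^{\rm per}(L)$ are non-zero. The $k$th term is the volume of
$$\Big\{(x,\tau)\in[0,L)^{dk}\times\mathbb R:\ 0<\tau<\frac{\beta^k}{k!}\prod_{i<j}\ \prod_{m\in\{-1,0,1\}^d}G(x_i-x_j+Lm)\Big\},$$
and these sets are the fibres of a bounded semialgebraic set. Multiply them by unit cubes to equalize their dimensions, and translate them so that they are disjoint. This writes $Z^{\rm per}(L)=|M_L|$ with $M$ as in Lemma 3. By Lemmas 2 and 3, $\alpha(r)=0$ is impossible. ∎

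### 5.4 Proof of Theorem 4.4

We combine the alternating signs of the Mayer series (Groeneveld [8]) with subharmonicity in the activity. Penrose and Lebowitz [17] used the latter to obtain upper bounds. We need the following consequence of [18, Theorems 3.4.3 and 3.5.1].

**(F5)** Let $u_n$ be subharmonic on a domain of $\mathbb C$ and locally uniformly bounded above. If the maxima of the $u_n$ on some fixed compact set are bounded below, then $\{\limsup_nu_n=-\infty\}$ is polar.

Since $f$ is even and $C_G>0$, there is $\delta\in(0,R)$ such that $f_+(u)=f(u)\mathbf 1(u_1>\delta)$ has mass $\kappa>0$. The convolution power $f_+^{*n}$ has mass $\kappa^n$ and is carried by $\{n\delta\le\|u\|\le nR\}$. Covering this set by $Cn^d$ balls of radius $R/2$, we find $t_n$ such that
$$n\delta\le\|t_n\|\le nR,\qquad\int_{B(t_n,R/2)}f_+^{*n}\ge\frac{\kappa^n}{Cn^d}. \tag{5.6}$$
Put $A=B_R$ and $A_n=B(t_n,R)$. For a ball $\Lambda\supset B_{(n+1)R}$, define
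$$\Xi_{n,\Lambda}(z)=\frac{Z_\Lambda(z)\,Z_{\Lambda\setminus(A\cup A_n)}(z)}{Z_{\Lambda\setminus A}(z)\,Z_{\Lambda\setminus A_n}(z)} .$$

**Lemma 4.** *For $0<z_0<1/(eC_G)$ there is $C$, independent of $n$ and $\Lambda$, such that*
$$\max_{|z|\le z_0}|\log\Xi_{n,\Lambda}(z)|\ge e^{-Cn}.$$

*Proof.* For $|z|\le z_0$ and any bounded Borel set $\Lambda$, we have [19, Chapter 4]
$$\log Z_\Lambda(z)=\sum_{k\ge1}\frac{z^k}{k!}\int_{\Lambda^k}\varphi_k,\qquad|\log Z_\Lambda(z)|\le C|\Lambda| . \tag{5.7}$$
Here $\varphi_k$ is the sum, over connected graphs on $\{1,\dots,k\}$, of the product of $-f(x_i-x_j)$ over the edges.

Let $\Gamma$ be the random graph whose edges are present independently with probabilities $f(x_i-x_j)$. Then $\varphi_k$ is the expectation of $\sum_H(-1)^{|H|}$, where $H$ ranges over the connected spanning edge sets of $\Gamma$. This sum is zero if $\Gamma$ is disconnected. Otherwise, by deletion and contraction, it is $(-1)^{k-1}$ times a positive integer. Hence
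$$(-1)^{k-1}\varphi_k(x_1,\dots,x_k)\ge\mathrm P(\Gamma\text{ is connected})\ge\prod_{i=1}^{k-1}f(x_{i+1}-x_i).$$

By inclusion and exclusion, the coefficient of $z^{n+1}$ in $\log\Xi_{n,\Lambda}$ is the integral of $\varphi_{n+1}/(n+1)!$ over the tuples in $\Lambda^{n+1}$ that meet both $A$ and $A_n$. Ordering the points by their first coordinate removes the factorial. Keep only the tuples with $x_1\in B_{R/2}$ and $x_{n+1}-x_1\in B(t_n,R/2)$. By (5.6), the coefficient has modulus at least $|B_{R/2}|\kappa^n/(Cn^d)$. Cauchy's inequality completes the proof. ∎

*Proof of (a) and of the last assertion.* Take $\Lambda=B_{(n+1)R}$ and consider the entire function
$$Q_n=Z_\Lambda Z_{\Lambda\setminus(A\cup A_n)}-Z_{\Lambda\setminus A}Z_{\Lambda\setminus A_n}.$$
It satisfies $|Q_n(z)|\le2e^{2|z||\Lambda|}$. If $|\Xi_{n,\Lambda}-1|\le1/2$ on the disc $|z|\le z_0$, then $|\log\Xi_{n,\Lambda}|\le2|\Xi_{n,\Lambda}-1|$ there. So in all cases Lemma 4 and (5.7) give
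$$\max_{|z|\le z_0}|Q_n(z)|\ge e^{-Cn^d}.$$
By (F5), $\limsup_nn^{-d}\log|Q_n(\beta)|>-\infty$ outside a polar set of activities.

Let $X$ be any Gibbs process with activity $\beta$, and let $E_n$ be the event that $(\Lambda+B_R)\setminus\Lambda$ is empty. By (3.1),
$$Q_n(\beta)=Z_\Lambda(\beta)^2\,\mathrm{Cov}\big(h(o,X),h(t_n,X)\mid E_n\big).$$
For large $n$, both $E_n$ and $h(t_n,X)$ are determined outside $B_{n\delta/2}$. Apply the definition of $\alpha$ to $E_n$ and to $E_n\cap\{h(t_n,X)=1\}$. This bounds the modulus of the conditional covariance by $2\alpha(n\delta/2)/\mathrm P(E_n)$. By (3.2),
$$|Q_n(\beta)|\le e^{Cn^d}\alpha(n\delta/2),$$
with $C$ depending on $\beta$. This proves (a). It also shows that if $\alpha$ vanishes somewhere, then $\beta$ is a zero of one of the non-zero entire functions $Q_n$. These zeros form a countable set.

*Proof of (b).* Fix $\beta_0<e/C_G$. We use two results of Michelen and Perkins.

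* By [11, Theorem 5], there is a complex $\varepsilon$-neighbourhood $\mathcal D$ of $[0,\beta_0]$ on which $Z_\Lambda\neq0$ and $|\log Z_\Lambda|\le C|\Lambda|$, for all bounded Borel sets $\Lambda$.
* By [12, Theorem 2], take two finite-volume processes with activity functions bounded by $\beta_0$. Their restrictions to a bounded set $A'$ are within $C|A'|e^{-c\varrho}$ in total variation, where $c>0$ and $\varrho$ is the distance from $A'$ to the set on which the activities differ.

Take $\Lambda_n=B_{n^2R}$ for $n\ge2$, and write $\Xi_n=\Xi_{n,\Lambda_n}$. The functions $n^{-1}\log|\log\Xi_n|$ are subharmonic on $\mathcal D$ and at most $n^{-1}\log(Cn^{2d})$. Apply Lemma 4 with a small $z_0$, and then (F5). For $\beta\le\beta_0$ outside a polar set, we obtain $|\log\Xi_n(\beta)|\ge e^{-Cn}$ for some $C$ and infinitely many $n$. For those $n$, also $|\Xi_n(\beta)-1|\ge\frac12e^{-Cn}$.

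Under $\gamma_{\Lambda_n}(\cdot\mid\emptyset)$, the covariance of $h(o,\cdot)$ and $h(t_n,\cdot)$ equals $\Xi_n(\beta)-1$ times the product of their means. Each mean is at least $e^{-\beta|B_R|}$. A boundary condition changes the activity only within distance $R$ of the boundary of $\Lambda_n$. By (3.1) and the second result, this covariance therefore differs from $F(o,t_n)-F(o,o)^2$ by $O(e^{-c'n^2})$, with $c'>0$.

Together with $\|t_n\|\ge n\delta$, this proves (b) for $\beta\le\beta_0$. Let $\beta_0$ increase to $e/C_G$ along a sequence, and take for $\mathcal E$ the union of the countably many Borel polar sets obtained in (a) and (b). ∎

### 5.5 Proof of Proposition 1

Join two points of a configuration when their distance is at most $a$, and call a component with two points a *dimer*. Form the *skeleton* by replacing each dimer by its midpoint. Call a dimer *lonely* if no other point of the skeleton lies within distance $3a$ of its midpoint.

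Suppose that each lonely dimer is replaced by another pair with the same midpoint and length at most $a$. The new points are at distance greater than $2a$ from all points outside their pair. So the skeleton and the set of lonely midpoints do not change.

Start from a Poisson process of intensity $\beta$. Resample the difference vector of each lonely dimer independently, with density $\chi/|B_a|$, and call the result $X$. This is a translation invariant rule of bounded range, applied to an independently marked Poisson process. Hence $X$ is stationary and finitely dependent.

Perform the same construction on a large torus. Under the Poisson law, condition on the lonely midpoints and on all points outside lonely dimers. The change of variables $(u,v)\mapsto((u+v)/2,\,v-u)$ shows that the difference vectors are then independent and uniform on $B_a$, up to sign. The resampled process therefore has density
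$$\Psi(x)=\prod_{\{u,v\}\text{ lonely in }x}\chi(v-u)$$
with respect to the Poisson law. Its conditional intensity is $\lambda(u,x)=\beta\Psi(x\cup\{u\})/\Psi(x)$.

Whether a pair is a lonely dimer is decided in a bounded neighbourhood of it, and lonely midpoints are more than $3a$ apart. So $\lambda$ has finite range and is bounded away from $0$ and $\infty$, uniformly in the size of the torus. It has the stated values on configurations with zero or one point.

On any bounded window, $X$ has the same law as the process on a sufficiently large torus. Thus (2.1) holds for local test functions, and then for all test functions by a monotone class argument. Finally, $X$ has positive local densities and $\chi$ is not almost everywhere constant, so $\lambda(u,X)$ is not almost everywhere constant. Hence $X$ is not a Poisson process. ∎
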